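# The Complexity of Non-Interior Path Following for P-Matrix Linear Complementarity Problems under a One-Sided Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence rate of the Burke–Xu non-interior path following algorithm depends on a bound $L$ for the inverse Jacobians. For $P$ matrices we give algorithms that depend instead on a one-sided condition number $\Lambda$, which can stay bounded while $L$ and the handicap tend to infinity. A randomized non-interior algorithm converges linearly at a rate determined by $n\Lambda$, and a variant finds the exact solution in an expected number of operations polynomial in $n$ and $\Lambda$. For $P$ matrices in the class $P_*(\kappa)$, a deterministic method needs a number of operations polynomial in $n$, $\kappa$ and $\log\Lambda$. It searches a second non-interior path with an interior point corrector. None of these bounds involves the vector $q$. As a consequence, a solvable separable convex quadratic program with integer data can be solved in a number of operations polynomial in the size of its constraint matrix alone. Operations are counted in the real number model with square roots.

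## 1 Introduction

We study the complexity of non-interior path following for the linear complementarity problem

LCP$(q,M)$: Find $(x^*,y^*)\in\mathbb R^n\times\mathbb R^n$ such that
$$y^*=Mx^*+q,\qquad x^*\ge0,\quad y^*\ge 0,\quad (x^*)^Ty^*=0. \tag{1.1}$$

Throughout, $M$ is a $P$ matrix, so the solution exists and is unique [6].

Burke and Xu [1] apply Newton's method to $F_\mu(x,y)=(Mx-y+q,\ \Psi_\mu(x,y))$. The components of $\Psi_\mu$ are given by Kanzow's smoothing function [16],
$$\psi_\mu(x_i,y_i)=x_i+y_i-\sqrt{x_i^2+y_i^2+2\mu}.$$
Their iterates stay in the neighborhood $\|\Psi_\mu\|^2\le\beta\mu$, and $O((1+n/\beta)L^2\log(1/\epsilon))$ iterations reduce $\mu$ by the factor $\epsilon$. Here $L$ bounds the inverse Jacobian of $F_\mu$. They ask whether non-interior methods have polynomial complexity, and they single out the dependence of $L$ on the data as the central issue.

We show that only one part of $L$ is needed. The number $L$ measures the response of both $x$ and $y$ to errors in either. Suppose instead that the sign conditions on $y$ are kept exactly, that only the bounds on $x$ are relaxed, and that only the response of $x$ is measured. The constant that results is denoted $\Lambda(M)$ (Definition 2.1). Writing $\Lambda=\Lambda(M)$, we prove the following.

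1. A randomized non-interior path following algorithm reduces its continuation parameter by the factor $\epsilon$ in at most $1+4n\Lambda\ln(1/\epsilon)$ expected pivots, each costing $O(n^2)$ operations (Theorem 4.1).
2. The exact solution can be found in $O(n^6\Lambda^2\log^2(2\Lambda))$ expected pivots (Theorem 4.3).
3. If the $P$ matrix $M$ lies in $P_*(\kappa)$ for a given $\kappa$, the exact solution can be found deterministically with $O\big((1+\kappa)n^{5/2}\log^2(2n(1+\kappa)\Lambda)\big)$ linear systems (Theorem 5.6). Monotone problems have $\kappa=0$.
4. A solvable separable convex quadratic program with integer data can be solved in a number of operations polynomial in the size of its constraint matrix. The bound is independent of the Hessian, the linear cost and the right-hand side (Theorem 6.1).

The earlier complexity bounds are of a different kind. The bound of Burke and Xu in [2] is polynomial in a two-sided condition number. Dai, Diao, Liu and Zhang [9] recently proved a weakly polynomial bound for a smoothing Newton method in symmetric cone programming. Interior point methods solve $P_*(\kappa)$ problems in a number of steps polynomial in $\kappa$ and the bit length of $(q,M)$ [17]. Ma, Végh and Vladu [19] reduce the dependence on the handicap $\kappa$ to $\sqrt{1+\kappa}$, and E.-Nagy and Végh [10] replace $\kappa$ by its best value under row scaling. Result 3 replaces the bit length by a polynomial in $n$, $\log\Lambda$ and $\log(1+\kappa)$. Results 1 and 2 cover matrices whose handicap is arbitrarily large under every row scaling.

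Result 4 extends to quadratic objectives the theorem of Tardos [24] for linear programs; see also [8, 25]. The extension by Granot and Skorin-Kapov [12] depends on the size of the Hessian. Végh [26] removed this dependence for single commodity network flows. We know of no earlier result that removes it for general constraint matrices.

Several ideas are borrowed. The first path is that of Lemke's method [18] for the inverse problem, with a random covering vector. The sweeps in Section 4 follow Cottle and Dantzig [5], and we use Megiddo's parametric search [21]. Our pivot count is in the spirit of the shadow simplex analysis of Dadush and Hähnle [7]. Fixing variables from approximate solutions goes back to Tardos [24], and certificates that a variable is small are central to Chubanov's method [4]. Condition numbers related to $\Lambda$ appear in [3, 20].

Section 2 introduces $\Lambda$ and the corresponding neighborhood. Section 3 states the basic algorithm and shows that it is well defined. Results 1 and 2 are proved in Section 4, Result 3 in Section 5, and Result 4 in Section 6. Section 7 discusses the limits of the results.

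We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, $e$ for the vector of ones, and $x^\pm=\max(\pm x,0)$. For an integer matrix $A$, $\Delta(A)$ is the maximum of $1$ and the absolute values of its minors. An *operation* is an arithmetic operation, a comparison, or a square root on real numbers. The randomized algorithms also draw uniform random numbers. We do not analyze the bit lengths of intermediate results.

## 2 A One-Sided Neighborhood and Its Condition Number

A matrix is a $P$ matrix if and only if every $z\neq0$ has an index with $z_i(Mz)_i>0$ [6]. We ask how large that component of $z$ can be taken.

**Definition 2.1** *$\Lambda(M)$ is the least $\Lambda$ such that every $z\ne0$ has an index $i$ with*
$$z_i(Mz)_i>0\quad\text{and}\quad \|z\|_\infty\le\Lambda|z_i|. \tag{2.1}$$

Let $L(M)$ be the supremum of $\|\nabla F_\mu(x,y)^{-1}\|$ over all $x,y$ and $\mu>0$. This is the least constant that serves in [1, Proposition 4.3] for all $q$, $\beta$ and $\mu_0$.

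**Lemma 2.2** *One has $1\le\Lambda(M)\le\sqrt n\,L(M)<\infty$. Positive row scaling does not change $\Lambda(M)$. Every principal submatrix and every Schur complement $M'$ of $M$ is a $P$ matrix with $\Lambda(M')\le\Lambda(M)$.*

**Proof** The Jacobians are the matrices $\begin{bmatrix}M&-I\\ D_x&D_y\end{bmatrix}$ with $D_x,D_y$ diagonal and each pair $((D_x)_{ii},(D_y)_{ii})$ in the open unit disc centered at $(1,1)$. Since $M$ is a $P$ matrix, these matrices remain nonsingular on the closed discs. Thus $L(M)$ is finite and bounds their inverses there as well.

Let $z\neq0$ and $w=Mz$. If $z_iw_i\le0$, choose a pair in $[0,1]^2$ with larger entry $1$ such that $(D_x)_{ii}z_i+(D_y)_{ii}w_i=0$. Otherwise choose the pair $(1,0)$. Applying the resulting matrix to $(z,w)$ gives
$$\|z\|_\infty\le \sqrt n\,L(M)\max\{|z_i|:z_iw_i>0\}.$$

The lower bound and the invariance under row scaling are clear. For a principal submatrix, extend $z$ by zeros. For a Schur complement, extend $z$ so that $Mz$ vanishes on the added indices. In both cases the index in (2.1) is not an added one. □

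**Proposition 2.3** *The following matrices are $P$ matrices and obey the stated bounds.*

1. *If $M$ is strictly row diagonally dominant with positive diagonal, then $\Lambda(M)=1$.*
2. *If $M$ is an integer $P$ matrix, then $\Lambda(M)\le n\Delta(M)$.*
3. *Let $M=Q+A^THA$, where $A$ is an integer matrix, $Q$ is positive diagonal and $H$ is nonnegative diagonal. Then $\Lambda(M)\le n\Delta(A)$.*
4. *Let $M=J(I-P_1)(I-P_2)^{-1}J$, where $J$ is diagonal with entries $\pm1$, $\|P_1\|_\infty<1$ and $\|P_2\|_\infty\le\gamma<1$. Then $\Lambda(M)\le(1+\gamma)/(1-\gamma)$.*

**Proof** 1. Take an index that maximizes $|z_i|$.

2\. Let $S=\{i:z_i\ne0,\ z_i(Mz)_i\le0\}$, and scale $z$ so that $\|z_{S^c}\|_\infty=1$. Then $(M_{SS}+D)z_S=-M_{SS^c}z_{S^c}$ for some nonnegative diagonal $D$. By Cramer's rule, each $z_j$ with $j\in S$ is a ratio of multiaffine polynomials in $D$. The coefficients of the numerator have absolute value at most $n\Delta(M)$. Every coefficient of the denominator is a principal minor, hence at least $1$.

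3\. The vector $(z,Az)$ is a sum of at most $n$ support-minimal vectors $(g,Ag)$ whose nonzero entries agree with it in sign [23]. One of them has $\|g\|_\infty\ge\|z\|_\infty/n$. Its entries are proportional to minors of $[A\ \ {-I}]$, so each nonzero $g_i$ has $|g_i|\ge\|g\|_\infty/\Delta(A)$. Now
$$g^TMz=g^TQz+(Ag)^TH(Az)>0.$$
Hence $g_i(Mz)_i>0$ for some $i$. For this index, $z_i$ has the sign of $g_i$ and $|z_i|\ge|g_i|$. (Decompositions of this kind also underlie the proximity theorem of [14].)

4\. Write $z=J(I-P_2)w$, so that $Mz=J(I-P_1)w$. Take $i$ with $|w_i|=\|w\|_\infty$. Both $z_i$ and $(Mz)_i$ have the sign of $J_{ii}w_i$. Moreover $|z_i|\ge(1-\gamma)\|w\|_\infty$ and $\|z\|_\infty\le(1+\gamma)\|w\|_\infty$. □

**Remarks** 1. Problems of the first type are known to be solvable in $O(n)$ pivots [22]. Matrices of the fourth type encode turn-based stochastic games with two actions per state [15]. The strongly polynomial bound of [13] needs a fixed discount on all actions. Here only one action at each state needs a fixed discount.

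2\. In Part 4, take $n=4$ and $J=I$. Let $P_1$ be $1-t$ times the matrix of the permutation $(12)(34)$, where $0<t\le0.1$. Let $P_2$ have the entry $1/2$ in positions $(1,3)$ and $(3,1)$, and zeros elsewhere. Then $\Lambda(M)\le3$. For $w=(1,1,0.3,0.2)$, the products $z_i(Mz)_i$ are at most $t$ for $i=1,2$ and below $-0.01$ for $i=3,4$. The two pairs can be interchanged by symmetry. Hence a positive row scaling of $M$ can lie in $P_*(\kappa)$, as defined in (5.1), only if $1+4\kappa\ge1/(100t)$. Also $L(M)\ge\|M^{-1}\|\to\infty$ as $t\to0$.

We shall need general bounds $l\le u$, with $l_i\in[-\infty,\infty)$ and $u_i\in(-\infty,\infty]$.

**Definition 2.4** *Let $\eta\ge0$. A point $x$, with $y=Mx+q$, is an $\eta$-solution of the box problem BP$(l,u)$ if, for all $i$,*
$$l_i-\eta\le x_i\le u_i+\eta,\qquad y_i>0\Rightarrow x_i\le l_i+\eta,\qquad y_i<0\Rightarrow x_i\ge u_i-\eta .$$
*A solution is a $0$-solution.*

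For a $P$ matrix every box problem has exactly one solution [11, Section 3.5]. The problem BP$(0,\infty)$ is LCP$(q,M)$, and its $\eta$-solutions form our neighborhood. No tolerance is attached to $y$, so the scale of $y$ plays no role.

**Proposition 2.5** *If $x$ solves BP$(l,u)$ and $x'$ is an $\eta$-solution, then $\|x'-x\|_\infty\le\Lambda(M)\eta$.*

**Proof** Suppose $z=x'-x\ne0$, and take $i$ as in (2.1). By symmetry, assume $z_i>0$ and $y_i'>y_i$. If $y_i'>0$, then $x_i'\le l_i+\eta\le x_i+\eta$. Otherwise $y_i<0$, and $x_i=u_i\ge x_i'-\eta$. In both cases $z_i\le\eta$. □

Both exact algorithms use the following reduction. One has $x^*=0$ if and only if $q\ge0$. If an index with $x_i^*>0$ is known, then $y^*_i=0$, and we may solve the $i$th equation for $x_i$ and substitute. We call this *eliminating $i$*. It leaves an LCP of order $n-1$ whose matrix is a Schur complement of $M$ and whose solution consists of the other components of $x^*$.

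From now on $\Lambda$ denotes any upper bound for $\Lambda(M)$.

## 3 The Algorithm

The algorithm follows the solution of $\min(x+\tau a,\ Mx+q)=0$ as $\tau$ decreases to zero.

**Step 0** (Initialization)
Draw $a$ uniformly from $[1,2]^n$. Set $x^0=-M^{-1}q$, $y^0=0$, $\tau_0=\|(x^0)^-\|_\infty$, $B=\{1,\dots,n\}$ and $k=0$.

**Step 1** (The Newton Direction)
If $\tau_k=0$, stop. Otherwise solve
$$\Delta y=M\Delta x,\qquad \Delta y_i=0\ \ (i\in B),\qquad \Delta x_i=a_i\ \ (i\notin B).$$

**Step 2** (The Step Length)
Let $s$ be the largest number in $[0,\tau_k]$ with
$$x^k+s\Delta x+(\tau_k-s)a\ge0,\qquad y^k+s\Delta y\ge0 .$$
Set $(x^{k+1},y^{k+1})=(x^k,y^k)+s(\Delta x,\Delta y)$.

**Step 3** (The Continuation Parameter)
Set $\tau_{k+1}=\tau_k-s$. If $\tau_{k+1}>0$, move the index that limited the step into or out of $B$. Increase $k$ by one and go to Step 1.

Successive linear systems differ in one equation. After the initialization, an iteration, or *pivot*, therefore costs $O(n^2)$ operations.

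We analyze a slightly more general situation. Call a family BP$(l(t),u(t))$, with $t$ in a compact interval $T$, *admissible* if each index $j$ is of one of two kinds:

- *pinned*, with $l_j(t)=u_j(t)=0$ or $l_j(t)=u_j(t)=t$;
- *random*, with $l_j(t)=-a_j\alpha_-(t)$ and $u_j(t)=a_j\alpha_+(t)$.

Here $\alpha_\pm$ are positive affine functions on $T$ that do not depend on $a$ and have slopes in $[-1,1]$. We also allow $\alpha_+\equiv\infty$. The algorithm above has $\alpha_-(t)=t$, $\alpha_+\equiv\infty$ and no pinned indices.

A *basis* selects, for each random index, one of the equations $x_j=l_j(t)$, $x_j=u_j(t)$, $y_j=0$. Since principal submatrices of $M$ are nonsingular, a basis determines $(x,y)$ as an affine function of $t$. A pair $(t,j)$, with $j$ random, is *degenerate* if the solution at $t$ has $y_j=0$ and $x_j$ at a bound.

**Theorem 3.1** *For an admissible family, the expected number of degenerate pairs is at most*
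$$4n\Lambda\int_T\Big(\frac1{\alpha_-(t)}+\frac1{\alpha_+(t)}\Big)\,dt. \tag{3.1}$$
*With probability one, the solution can be followed from a prescribed value of $t$ by ratio tests, with one pivot for each degenerate pair passed.*

**Proof** Fix a random index $j$ and condition on the other components of $a$. Let $g(t)$ be the solution when the bounds of $j$ are replaced by $\pm\infty$. It does not depend on $a_j$. The remaining bounds move with speed at most $2$, so $g$ is $2\Lambda$-Lipschitz in the supremum norm by Proposition 2.5.

If $(t,j)$ is degenerate, the solution at $t$ also solves this relaxed problem, and so equals $g(t)$. Hence $f_+(t)=a_j$ or $f_-(t)=a_j$, where $f_\pm=\pm g_j/\alpha_\pm$. Almost everywhere on the set where $1\le f_\pm\le2$,
$$|f_\pm'|\le(2\Lambda+2)/\alpha_\pm\le4\Lambda/\alpha_\pm .$$
The area formula now gives
$$\mathbb E\,\#\{t:f_\pm(t)=a_j\}=\int_{\{1\le f_\pm\le2\}}|f'_\pm|\,dt\le4\Lambda\int_T\frac{dt}{\alpha_\pm}.$$
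Summing over $j$ proves (3.1). In particular, there are almost surely finitely many degenerate pairs. The same conditioning shows that almost surely none occurs at a prescribed $t$.

Suppose that $(t,j)$ and $(t,k)$ are both degenerate. Removing the bounds of both indices shows that $(a_j,a_k)$ lies on one of at most four Lipschitz curves determined by the other components of $a$. This has probability zero.

Where no index is degenerate, the solution satisfies exactly one basis, and the remaining inequalities are strict. The basis is therefore locally constant. At a degenerate pair $(t,j)$ exactly two bases are satisfied, and they differ in equation $j$. By continuity, one of them is in force on each side of $t$. They cannot be the same one, since an affine slack cannot vanish at $t$ and be positive on both sides. Thus the ratio test stops exactly at the degenerate pairs, and one exchange gives the next basis. □

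## 4 Global Linear Convergence and Exact Solution

**Theorem 4.1** *Let $M$ be a $P$ matrix. With probability one, the algorithm of Section 3 is well defined and stops at $x^*$. Moreover:*

*(i) $\tau_0\le\|x^0-x^*\|_\infty$, and for all $k$,*
$$\|x^k-x^*\|_\infty\le2\Lambda\tau_k,\qquad \|\Psi_{\mu_k}(x^k,y^k)\|^2\le20n\,\mu_k\quad\text{with }\mu_k=\tau_k^2 .$$

*(ii) For $0<\epsilon<1$, the expected number of iterations until $\tau_k\le\epsilon\tau_0$ is at most $1+4n\Lambda\ln(1/\epsilon)$.*

**Proof** If $\tau_0=0$, then $x^0=x^*$. Otherwise $x^0$ solves BP$(-\tau_0a,\infty)$. Theorem 3.1, with $T=[\epsilon\tau_0,\tau_0]$, gives (ii). Letting $\epsilon\to0$ along a sequence shows that the algorithm is well defined and that $x^k$ solves BP$(-\tau_ka,\infty)$. Each basis is valid on an interval of $\tau$, so no basis is repeated and the algorithm stops.

The bound on $\tau_0$ holds because $x^*\ge0$. The point $x^k$ is a $2\tau_k$-solution of the LCP, so Proposition 2.5 bounds its error. Finally, $\psi_\mu$ is nondecreasing in each argument and $\min(x_i^k,y_i^k)\le0$. Hence
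$$0\ge\psi_{\mu_k}(x^k_i,y^k_i)\ge\psi_{\mu_k}(-2\tau_k,0)=-(2+\sqrt6)\tau_k ,$$
and $(2+\sqrt6)^2<20$. □

The iterates thus lie in the Burke–Xu neighborhood with $\beta=20n$, but the rate does not involve $L$.

Theorem 4.1 does not give an exact solution in time independent of $q$, because $\|x^*\|_\infty$ may be far smaller than $\tau_0$. The following procedure starts afresh at any scale $\tau>0$.

**Procedure Test$(\tau)$**

**Step 0** Draw a new vector $a$. Pin every variable at $0$.

**Step 1** For $k=1,\dots,n$, pin $x_k$ at $t$ and move $t$ from $0$ in the direction of $-y_k$, following the solution. Stop when $y_k=0$ or $|t|=\tau a_k$. Then give index $k$ the bounds $\pm\tau a_k$.

**Step 2** Follow the solution of BP$(-ta,\tau a)$ as $t$ decreases from $\tau$ to $\tau/(16\Lambda)$. Call the final point $\hat x$.

**Step 3** If $\|\hat x\|_\infty<\tau/4$, report "too large". If $\|\hat x\|_\infty>3\tau/4$, report "too small". Otherwise return the index of a largest component of $\hat x$.

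**Lemma 4.2** *Let $x^*\ne0$ and $\tau^*=2\|x^*\|_\infty$. Test$(\tau)$ makes at most $N=O(n^2\Lambda\log(2\Lambda))$ pivots in expectation. A returned index has $x_i^*>0$. The report "too large" implies $\tau>\tau^*$, and "too small" implies $\tau<\tau^*$.*

**Proof** During sweep $k$, the sign of $y_k$ does not change before the sweep stops. The final point therefore solves the box problem with the new bounds on $k$. Each sweep lies in an admissible family with $T=[-2\tau,2\tau]$ and $\alpha_\pm=\tau$, for which (3.1) equals $32n\Lambda$. For Step 2, (3.1) is at most $4n\Lambda(1+\ln(16\Lambda))$. This gives $N$.

Let $\bar x$ solve BP$(0,\tau a)$. By Proposition 2.5, $\|\hat x-\bar x\|_\infty\le\tau/8$. By uniqueness, $\bar x=x^*$ whenever $\|\bar x\|_\infty<\tau$ or $\|x^*\|_\infty\le\tau$.

If $\|\hat x\|_\infty\le3\tau/4$, then $\bar x=x^*$. The report "too large" then gives $\|x^*\|_\infty<3\tau/8$. Since $\hat x\ge-(\tau/8)e$, a returned index has $\hat x_i\ge\tau/4$, and so $x^*_i\ge\tau/8$.

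If $\|\hat x\|_\infty>3\tau/4$, then $\|\bar x\|_\infty>5\tau/8$, and hence $\|x^*\|_\infty>5\tau/8$. □

**Theorem 4.3** *For every $P$ matrix $M$ and every $q$, LCP$(q,M)$ can be solved exactly by a randomized algorithm with $O(n^6\Lambda^2\log^2(2\Lambda))$ expected pivots, where $\Lambda=\Lambda(M)$. The expected number of operations is $O(n^2)$ times this bound. The value of $\Lambda(M)$ need not be known.*

**Proof** Suppose first that a bound $\Lambda$ is given and that $x^*\neq0$. By Lemma 4.2, Test$(\tau^*)$ returns an index. We simulate this run without knowing $\tau^*$, as in [21].

For a fixed basis, $(x,y)$ has the form $p+\tau p'+tp''$, where $p,p',p''$ do not depend on $\tau$ or $t$. The candidate values of $t$ in a ratio test are therefore affine in $\tau$, and so is $\hat x$. Thus every comparison asks for the sign at $\tau^*$ of a known affine function.

If that function is constant or has no positive root, the sign is known. Otherwise we run Test at the root, with independent randomness. Either this returns an index, and we are done, or it tells us on which side of the root $\tau^*$ lies.

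The simulated run has $O(nN)$ expected comparisons. Each is decided with at most $N$ expected pivots, conditionally on the past. So $O(nN^2)$ expected pivots produce an index with $x_i^*>0$. We eliminate it and repeat. By Lemma 2.2 the same $\Lambda$ remains valid, and there are at most $n$ rounds.

If $\Lambda(M)$ is unknown, try $\Lambda=1,2,4,\dots$. Abort a trial if it breaks down or exceeds $100$ times its bound on expected cost, and check any output against (1.1). Once $\Lambda\ge\Lambda(M)$, a trial fails with probability at most $1/100$. Successive budgets grow by a factor of at most $16$, so the expected total cost has the stated order. □

## 5 Logarithmic Dependence on the Condition Number

In this section the $P$ matrix $M$ belongs to the class $P_*(\kappa)$ of [17]. With $\chi=1+4\kappa$, this means that for every $z$ there is a diagonal matrix $W$ such that
$$I\le W\le\chi I,\qquad z^TWMz\ge0. \tag{5.1}$$
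We call $W$ a *weight for $z$*. The extensions used in Lemma 2.2 show that principal submatrices and Schur complements inherit (5.1).

### 5.1 A Path of Bounded Length

Assume $q\ne0$, and fix $0<\theta\le1/(16\chi\sqrt n\,\Lambda)$. Put $\phi(x)=\theta^2x^+-x^-$. For $0\le\lambda<\infty$, let $x(\lambda)$ solve
$$Mx+q+\lambda\phi(x)=0. \tag{5.2}$$
Let $x(\infty)=\theta^{-2}q^--q^+$, which solves $q+\phi(x)=0$. For $0<\lambda<\infty$, the components $x_i$ and $y_i$ on this path never have the same strict sign, so the path is non-interior. We need only its direction
$$v(\lambda)=x(\lambda)/\|x(\lambda)\|.$$

For the analysis, let $M=U\Sigma V^T$ be a singular value decomposition, with singular values $\sigma_k>0$. For $0<\lambda<\infty$, define
$$E_\lambda=(\Sigma^2+\lambda^2I)^{-1/2}U^T[M\ \ \lambda I]=[SV^T\ \ CU^T],\qquad b_\lambda=(\Sigma^2+\lambda^2I)^{-1/2}U^Tq .$$
Here $S$ and $C$ are diagonal, with entries $\cos\arctan(\lambda/\sigma_k)$ and $\sin\arctan(\lambda/\sigma_k)$ respectively. The rows of $E_\lambda$ are orthonormal. With $G_\lambda(x)=E_\lambda(x,\phi(x))$, equation (5.2) becomes $G_\lambda(x)=-b_\lambda$.

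**Lemma 5.1** *For all $x,x'$,*
$$\frac{\theta^2}{2\chi}\|x-x'\|\le\|G_\lambda(x)-G_\lambda(x')\|\le\sqrt2\,\|x-x'\|. \tag{5.3}$$
*In particular, $x(\lambda)$ exists and is unique.*

**Proof** Let $\xi=x-x'$ and $f=\phi(x)-\phi(x')$. Then $\|f\|\le\|\xi\|$, which gives the upper bound. Also $\xi_jf_j\ge\theta^2\xi_j^2$ for all $j$.

Decompose $(\xi,f)=(z,w)+(z',w')$ orthogonally, with $(z,w)\in\ker E_\lambda$. Then $d=\|(z',w')\|$ is the middle term of (5.3), and $Mz+\lambda w=0$. For a weight $W$ for $z$ we have $z^TWw\le0$. Since $\|z\|^2\le2\|\xi\|^2$,
$$\theta^2\|\xi\|^2\le\xi^TWf\le z^TWw'+z'^TWf\le\chi d\sqrt{\|z\|^2+\|f\|^2}\le\sqrt3\,\chi d\,\|\xi\| .$$
This proves the lower bound. The image of $G_\lambda$ is closed by (5.3) and open by invariance of domain, so $G_\lambda$ is a bijection. □

Let $\omega_1^2,\dots,\omega_{n-1}^2$ be the eigenvalues of the compression of $MM^T$ to $q^\perp$, with $\omega_j>0$. Then
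$$p_0(t):=\det(tI+MM^T)=\prod_k(t+\sigma_k^2),$$
$$p_1(t):=\det(tI+MM^T+qq^T)-p_0(t)=\|q\|^2\prod_j(t+\omega_j^2),$$
and $\|b_\lambda\|^2=p_1(\lambda^2)/p_0(\lambda^2)$. List the $m=2n-1$ numbers $\sigma_k,\omega_j$ as $r_1\ge\dots\ge r_m$, and set
$$\Theta(\lambda)=\sum_{k=1}^m\arctan(\lambda/r_k).$$
Since $0\le\Theta<n\pi$, the next lemma bounds the length of the curve $v$ in terms of $n$, $\chi$ and $\theta$ alone.

**Lemma 5.2** *For $0\le\lambda\le\lambda'\le\infty$,*
$$\|v(\lambda')-v(\lambda)\|\le8\chi\theta^{-2}\big(\Theta(\lambda')-\Theta(\lambda)\big).$$

**Proof** Assume first that $0<\lambda\le\lambda'<\infty$. Let $\delta_\sigma$ and $\delta_\omega$ be the contributions of the $\sigma_k$ and the $\omega_j$ to $\Theta(\lambda')-\Theta(\lambda)$. Each of $S$ and $C$ changes by at most $\delta_\sigma$ in norm.

We claim that $\hat b=b_\lambda/\|b_\lambda\|$ changes by at most $\delta_\omega$. Let primes on functions denote derivatives with respect to $\ln\lambda$. Put
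$$c_k=\frac{\lambda^2}{\lambda^2+\sigma_k^2},\qquad h(r)=\frac{\lambda r}{\lambda^2+r^2}=\big(\arctan(\lambda/r)\big)' .$$
Then $b_k'=-c_kb_k$ and $c_k'=2h(\sigma_k)^2$. Taking means and variances with respect to the probabilities $\hat b_k^2$, we find
$$\|\hat b'\|^2=\operatorname{Var}(c),\qquad(\ln\|b\|^2)''=4\operatorname{Var}(c)-4\,\mathbb E\,h(\sigma)^2 .$$
On the other hand, the formula $\|b\|^2=p_1(\lambda^2)/p_0(\lambda^2)$ gives
$$(\ln\|b\|^2)''=4\sum_jh(\omega_j)^2-4\sum_kh(\sigma_k)^2 .$$
Hence $\|\hat b'\|^2\le\sum_jh(\omega_j)^2\le\big(\sum_jh(\omega_j)\big)^2$. Integration proves the claim.

Let $\xi=x(\lambda)/\|b_\lambda\|$, and define $\tilde\xi$ in the same way at $\lambda'$. By positive homogeneity $G_\lambda(\xi)=-\hat b$, so $\|\xi\|\ge1/\sqrt2$. By (5.3),
$$\frac{\theta^2}{2\chi}\|\tilde\xi-\xi\|\le\|G_{\lambda'}(\tilde\xi)-G_\lambda(\xi)\|+\|G_\lambda(\xi)-G_{\lambda'}(\xi)\|\le\delta_\omega+2\delta_\sigma\|\xi\|\le2(\delta_\sigma+\delta_\omega)\|\xi\|.$$
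The result follows from $\|v(\lambda')-v(\lambda)\|\le2\|\tilde\xi-\xi\|/\|\xi\|$.

Both $E_\lambda$ and $\hat b$ have limits at $0$ and $\infty$, and (5.3) passes to these limits. The limiting equations are solved by positive multiples of $x(0)$ and $x(\infty)$. The same argument therefore covers the endpoints. □

Every point of the curve can be computed at a cost that does not depend on the conditioning of $M$.

**Lemma 5.3** *For $0<\lambda<\infty$, a vector within distance $\theta/4$ of $v(\lambda)$ can be computed with $O(\chi\sqrt n\log(1/\theta))$ linear systems of order at most $2n$ and $O(n^3)$ operations per system.*

**Proof** Let $R=\lambda(M+\lambda I)^{-1}$ and $p=-(M+\lambda I)^{-1}q$. Positive scaling of $q$ does not change $v(\lambda)$, so assume $\|p\|=1$. Equation (5.2) reads
$$x=p+(1-\theta^2)Rx^+ .$$
Thus $u^*=x(\lambda)^+$ solves LCP$(-p,\tilde M)$, where $\tilde M=I-(1-\theta^2)R$.

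Given $\xi$, put $z=R\xi$ and $w=\xi-z=Mz/\lambda$, and let $W$ be a weight for $z$. Then $\|z\|^2\le z^TW\xi$, so $\|R\|\le\chi$. Moreover,
$$\xi^TW\tilde M\xi=(z+w)^TW(w+\theta^2z)\ge\|w\|^2+\theta^2\|z\|^2\ge\tfrac12\theta^2\|\xi\|^2. \tag{5.4}$$
Since $b_\lambda=-E_\lambda(p,p)$, (5.3) gives $\|x(\lambda)\|\le\rho:=3\chi/\theta^2$. Since $\|R\|\le\chi$, we also have $\|x(\lambda)\|\ge1/(2\chi)$.

Consider the LCP with variables $\zeta=(u,u')$ and slacks $s=(\tilde Mu-p+u',\ 2\rho e-u)$. It has the solution $(u^*,0)$. By (5.4), its matrix satisfies (5.1) with the weight $\operatorname{diag}(W,W)$. We apply the classical short-step method [17] to it, and include the estimate for completeness.

Put $\alpha=1/(4\chi)$. The point $u=\rho e$, $u'=12\chi^2\rho\sqrt n\,e$ is strictly feasible, and with $\mu=12\chi^2\rho^2\sqrt n$ it satisfies
$$\|\zeta\circ s-\mu e\|\le\alpha\mu, \tag{5.5}$$
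where $\circ$ is the componentwise product. From any strictly feasible point satisfying (5.5), take a full Newton step toward $\mu_+=(1-\alpha/\sqrt{2n})\mu$. The residual has norm at most $2\alpha\mu$, so the positive products $\Delta\zeta_j\Delta s_j$ sum to at most $\alpha^2\mu/(1-\alpha)$. By (5.1),
$$\sum_j|\Delta\zeta_j\Delta s_j|\le2\chi\alpha^2\mu/(1-\alpha)\le\alpha\mu_+ .$$
Hence the products $\zeta_js_j$ stay positive along the step, and (5.5) holds with $\mu_+$.

At a feasible point, (5.4) and complementarity of the solution give $\tfrac12\theta^2\|u-u^*\|^2\le\chi\,\zeta^Ts$. Since $\chi$ and $\sqrt n$ are less than $1/\theta$, after $O(\chi\sqrt n\log(1/\theta))$ steps we have $\|u-u^*\|\le\theta/(16\chi^2)$. The direction of $p+(1-\theta^2)Ru$ is then within $\theta/4$ of $v(\lambda)$. □

### 5.2 Searching the Path

Write $\nu(\lambda)=\|v(\lambda)^-\|_\infty$ and $\delta=10\theta\chi\Lambda$.

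**Lemma 5.4**

1. *If $\nu(0)\le4\theta$, then $\|x(0)-x^*\|_\infty\le\delta\|x^*\|$.*
2. *If $v_i(\infty)\le-\theta$, then $x_i^*\le\delta\|x^*\|$.*
3. *If $0<\lambda<\infty$, $\nu(\lambda)\le4\theta$ and $v_i(\lambda)\le-\theta$, then $x_i^*\le\delta\|x^*\|$.*

**Proof** 1. At $x(0)$ we have $y=0$, so Proposition 2.5 gives $\|x(0)-x^*\|_\infty\le4\theta\Lambda\|x(0)\|$. By the choice of $\theta$, this implies $\|x(0)\|\le\frac43\|x^*\|$, and the claim follows.

2\. The hypothesis gives $q_i>0$ and $\|q^-\|\le\theta q_i$. Let $W$ be a weight for $x^*$. By complementarity, $(x^*)^TWq=-(x^*)^TWMx^*\le0$. Hence $x_i^*q_i\le\chi\|x^*\|\,\|q^-\|$, and so $x_i^*\le\theta\chi\|x^*\|$.

3\. Let $x=x(\lambda)$, so that $y=\lambda(x^--\theta^2x^+)$. Let $(\bar x,\bar y)$ solve BP$(-x^-,\infty)$. Put $z=\bar x-x$, and let $W$ be a weight for $z$. If $\bar y_j>0$, then $\bar x_j=-x_j^-\le x_j$. Hence $z^TWy\le z^TW\bar y\le0$, and therefore
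$$z^TWx^-\le\theta^2z^TWx^+\le\theta^2\|x^+\|\big(\chi\|\bar x\|-\|x^+\|\big).$$
The terms on the left are $W_{jj}x_j^-(\bar x_j+x_j^-)\ge0$, and the $i$th term is at least $\theta\|x\|\bar x_i$. It follows that
$$\|x^+\|\le\chi\|\bar x\|,\qquad \bar x_i\le\theta\chi\|\bar x\| .$$

By Proposition 2.5, $\|\bar x-x^*\|_\infty\le4\theta\Lambda\|x\|$, so $\|\bar x\|\le\|x^*\|+\|x\|/(4\chi)$. Also $\|x^-\|\le\|x\|/4$. Together these give $\|x\|\le\chi\|x^*\|+\|x\|/2$. Thus $\|x\|\le2\chi\|x^*\|$ and $\|\bar x\|\le2\|x^*\|$. Finally,
$$x_i^*\le\bar x_i+4\theta\Lambda\|x\|\le(2\theta\chi+8\theta\chi\Lambda)\|x^*\|\le\delta\|x^*\|. \qquad\square$$

**Proposition 5.5** *With $O(\log(1/\theta))$ applications of Lemma 5.3 and $O(n^3\log(1/\theta))$ further operations, one can return either a vector $\tilde x$ with $\|\tilde x-x^*\|_\infty\le\delta\|x^*\|$, or an index with $x_i^*\le\delta\|x^*\|$.*

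**Proof** By Parts 1 and 2 of Lemma 5.4, we may assume $\nu(0)>4\theta$ and $\nu(\infty)<\theta$.

We first estimate the $r_k$. The coefficients of $p_0p_1$ can be computed in $O(n^3)$ operations by tridiagonalization. They give the elementary symmetric functions $e_k$ of $r_1^2,\dots,r_m^2$. Every $k$-subset of indices contains one that is at least $k$, so $e_k\le mr_k^2e_{k-1}$. Every $(k-1)$-subset omits an index that is at most $k$, so $r_k^2e_{k-1}\le ke_k$. Hence $\hat r_k=\sqrt{e_k/e_{k-1}}$ is within a factor $\sqrt m$ of $r_k$.

Let $K=64\chi m^{3/2}/\theta^3$, and define
$$\hat\Theta(\lambda)=\sum_k\min(\lambda/\hat r_k,\ K).$$
This piecewise linear function increases strictly from $0$ to $mK$ on $[0,\bar\lambda]$, where $\bar\lambda=K\max_k\hat r_k$. It is constant beyond $\bar\lambda$, and it is easily inverted on $[0,\bar\lambda]$.

Suppose that $\lambda<\lambda'\le\infty$ and $\hat\Theta(\lambda')-\hat\Theta(\lambda)\le1/K$. The part of $[\lambda,\lambda']$ below $K\hat r_k$ has length at most $\hat r_k/K$, so it contributes at most $\sqrt m/K$ to the increase of $\arctan(\cdot/r_k)$. The part above contributes at most $r_k/(K\hat r_k)\le\sqrt m/K$. By Lemma 5.2,
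$$\|v(\lambda')-v(\lambda)\|\le16\chi m^{3/2}/(\theta^2K)=\theta/4. \tag{5.6}$$

Call an evaluated parameter *high* if its computed direction has a component at most $-2\theta$, and *low* otherwise. Then $0$ is high and $\infty$ is low. If $\bar\lambda$ is high, take $(\lambda,\lambda')=(\bar\lambda,\infty)$. Otherwise bisect $[0,\bar\lambda]$ according to the value of $\hat\Theta$, keeping the left end high and the right end low.

After $O(\log(mK^2))=O(\log(1/\theta))$ evaluations we have a high $\lambda$ and a low $\lambda'>\lambda$ for which (5.6) holds. Then $\nu(\lambda)\le2\theta+\theta/4+\theta/4<4\theta$. In particular $\lambda>0$. The component that makes $\lambda$ high has $v_i(\lambda)\le-\theta$, so Part 3 of Lemma 5.4 applies. □

**The Deterministic Algorithm**

**Step 0** (Initialization)
Set $\theta=1/(50\chi n^{3/2}\Lambda^2)$.

**Step 1** (Termination)
If no variables remain or the current $q$ is nonnegative, set the remaining variables to zero, recover the eliminated ones by back substitution, and stop. Otherwise let $\mathcal I$ be the set of remaining indices.

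**Step 2** (Path Search)
Apply Proposition 5.5 to LCP$(q_{\mathcal I},M_{\mathcal I\mathcal I})$. If it returns an index, remove that index from $\mathcal I$ and repeat Step 2. If it returns a vector, let $i$ be the index of a largest component.

**Step 3** (Elimination)
Eliminate $i$ from the current problem and go to Step 1.

Removals in Step 2 are temporary. Only Step 3 changes the current problem.

**Theorem 5.6** *Let $M$ be a $P$ matrix in $P_*(\kappa)$, with $\kappa$ given. For every $q$, LCP$(q,M)$ can be solved exactly and deterministically with*
$$O\big((1+\kappa)\,n^{5/2}\log^2(2n(1+\kappa)\Lambda)\big)$$
*linear systems of order at most $2n$, where $\Lambda=\Lambda(M)$. The number of operations is $O(n^3)$ times this bound. The value of $\Lambda(M)$ need not be known.*

**Proof** Suppose first that a bound $\Lambda$ is given. All subproblems inherit $\Lambda$ and $\chi$. Consider one pass through Steps 1–3, and let $x^*\ne0$ solve the current problem. Let $x^{\mathcal I}$ be the solution of LCP$(q_{\mathcal I},M_{\mathcal I\mathcal I})$, padded with zeros. It solves the box problem in which the indices outside $\mathcal I$ are pinned at $0$.

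If the index $j$ is returned, then $x^{\mathcal I}$ is an $\eta$-solution of the box problem for $\mathcal I\setminus\{j\}$, with $\eta=x_j^{\mathcal I}$. By Proposition 2.5,
$$\|x^{\mathcal I\setminus\{j\}}-x^{\mathcal I}\|_\infty\le\Lambda\delta\sqrt n\,\|x^{\mathcal I}\|_\infty=\|x^{\mathcal I}\|_\infty/(5n).$$
A returned vector, padded with zeros, is within the same distance of $x^{\mathcal I}$. After at most $n$ calls, the total deviation from $x^*$ is at most
$$\big((1+\tfrac1{5n})^n-1\big)\|x^*\|_\infty<\tfrac14\|x^*\|_\infty .$$

In particular $x^{\mathcal I}\neq0$ throughout, so $\mathcal I$ stays nonempty and $q_{\mathcal I}\ne0$. A vector is therefore returned within $n$ calls. Its largest component exceeds $\frac34\|x^*\|_\infty$, so $x_i^*>0$ and Step 3 is valid.

There are at most $n^2$ calls in all, each requiring $O(\chi\sqrt n\log^2(1/\theta))$ linear systems. This gives the bound.

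If $\Lambda(M)$ is unknown, try $\Lambda=2n\chi$ and square it after each failure. A trial fails if it breaks down, exceeds its bound, or gives an output that violates (1.1). The budgets grow geometrically, and the last guess is at most $\max(2n\chi,\Lambda(M)^2)$. □

By Part 2 of Proposition 2.3, the bound for integer $M$ is polynomial in $\kappa$ and the bit length of $M$, for every real $q$. Part 3 gives much more, because the matrices $Q$ and $H$ there are arbitrary.

## 6 Separable Quadratic Programs

Consider the problem
$$\min\ f(x)=\tfrac12x^TQx+c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{6.1}$$
where $A$ has $m$ rows and $n$ columns, and $Q$ is nonnegative and diagonal.

**Theorem 6.1** *Suppose that $A,b,c,Q$ are integral and that (6.1) has an optimal solution. Then an exact optimal solution can be computed deterministically in*
$$O\big(mn^2+n^{11/2}\log^2(2n\Delta(A))\big)$$
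*operations.*

**Proof** For $t>0$, let $x(t)$ minimize
$$f(x)+\frac t2\|x\|^2+\frac1{2t^2}\|Ax-b\|^2$$
over $x\ge0$. It solves LCP$(q(t),M(t))$, where
$$M(t)=t^2Q+t^3I+A^TA,\qquad q(t)=t^2c-A^Tb .$$
The matrix $M(t)$ is positive definite, and $\Lambda(M(t))\le n\Delta(A)$ for every $t$ by Proposition 2.3.

Let $\bar x$ be optimal for (6.1), with multiplier $\pi$ for the equations, and put $d=\|Ax(t)-b\|$. Then $f(x(t))\ge f(\bar x)-\|\pi\|d$. The definition of $x(t)$ gives
$$f(x(t))+\frac t2\|x(t)\|^2+\frac{d^2}{2t^2}\le f(\bar x)+\frac t2\|\bar x\|^2 .$$
Combining the two inequalities, we obtain $\|x(t)\|^2\le\|\bar x\|^2+t\|\pi\|^2$. We also obtain $d\to0$ and $\limsup f(x(t))\le f(\bar x)$ as $t\to0$. Thus $x(t)$ stays bounded, and each of its limit points is optimal.

For each row of $[M(t)\ \ q(t)]$, add the absolute values of all coefficients of its entries. Let $\Gamma$ be the product of these $n$ sums, each of which is at least $1$. Every minor of this matrix is an integer polynomial in $t$ whose coefficients have absolute sum at most $\Gamma$. Such a polynomial, unless it is zero, has no root in $(0,t_0]$, where $t_0=1/(2\Gamma)$. The number $t_0$ is computed in $O(mn^2)$ operations.

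Compute $x(t_0)$ by Theorem 5.6 with $\kappa=0$, and let $B$ be its support. By Cramer's rule, the conditions for $B$ to give a solution are sign conditions on minors. Hence, for all $t\in(0,t_0]$,
$$x_B(t)=-M_{BB}(t)^{-1}q_B(t),$$
and the other components vanish. The numerators and the denominator of these rational functions have degree at most $3n$, and interpolation finds them in $O(n^4)$ operations. Their lowest-order terms give $\lim_{t\to0}x(t)$, which is optimal. □

If the entries of $A$ are $0,\pm1$, Hadamard's inequality gives $\log\Delta(A)=O(n\log n)$, and the bound is polynomial in $m$ and $n$ alone. This covers totally unimodular constraints. It also covers multicommodity flows with convex quadratic costs on the total arc flows, and hence traffic equilibria with nondecreasing affine travel times. For $Q=0$, it gives an operation bound for linear programming of the type proved by Tardos.

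## 7 Concluding Remarks

For $P$ matrices, the constant $L$ of [1] can be replaced by the one-sided number $\Lambda(M)$, and the dependence on $q$ can be removed altogether. The dependence on $\Lambda(M)$ is polynomial in general and polylogarithmic for monotone problems.

These results concern new algorithms. They do not improve the bound for the algorithm of [1] itself, and they do not cover $P_0+R_0$ matrices outside the class $P$. The method of Section 5 searches a non-interior path, but its corrector is an interior point method.

Since $\Lambda(M)$ can be exponential in the bit length of $M$, we obtain neither a polynomial algorithm for all $P$ matrices nor a strongly polynomial algorithm for all linear programs. A bound polynomial in $n$ and $\log\Lambda$ without the factor $1+\kappa$ would settle the first of these problems. We have not tried to optimize the powers of $n$.
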